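\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\Var}{\mathbb V}
\newcommand{\Span}{\mathbb S}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathfrak R}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\none}{\mathrm{none}}
\newcommand{\sizes}{\mathrm{sizes}}
\newcommand{\sets}{\mathrm{sets}}
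\newcommand{\total}{\mathrm{total}}
\newcommand{\bounds}{\mathrm{bounds}}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}

\title{What Are the Supports Worth?\\ Local Variance and Optimal Logarithmic Regret in Communicating MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider average-reward reinforcement learning in an unknown communicating Markov Decision Process (MDP) with $S$ states, $A$ actions and diameter $D$. We ask how much regret a learner saves by being told the number of successors of each state-action pair, a form of side information suggested by Talebi and Maillard (2018). We answer this for the instance-optimal coefficient $K$ of $\log T$, so far known only as the value of an intractable optimization problem. Exact support sizes are worth as much as the supports themselves, whereas upper bounds that are off by one are worth nothing. The saving never exceeds $32SA(D+1)$, however large $K$ is, and this is tight up to a constant factor. We further show that $K$ is governed by the local variance of the bias function in every communicating MDP: $\sqrt K$ is within $\sqrt{10SA(D+1)}$ of $\sqrt G$, where $G$ is the value of a convex program in which variances replace divergences. This yields an explicit sum of variance-to-gap ratios that determines $K$ up to a factor $\sqrt S$ and an additive term $10SA(D+1)$. Both losses are attained up to constants.
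\end{abstract}

\section{Introduction}

We study a learner that acts in an unknown finite MDP along one uninterrupted trajectory and is judged by its average reward. The MDP $M$ has a set $\cS$ of $S$ states and a set $\cA$ of $A$ actions, and we write $\cZ=\cS\times\cA$. Playing $z=(s,a)$ produces a reward drawn from a law $\nu_z$ with mean $\mu_z$ and, independently, a next state drawn from $p_z$. We set $q_z=\nu_z\otimes p_z$. Each $\nu_z$ lives on a finite subset of $[0,1]$ that is known to the learner and may depend on $z$. This covers both Bernoulli rewards and known rewards.

All MDPs below are communicating, so the diameter $D$ is finite. The optimal gain $g^\star$ and bias $b^\star$ then satisfy \citep{puterman}
\[
g^\star+b^\star(s)=\max_a\big(\mu_{s,a}+p_{s,a}b^\star\big).
\]
We write $\Span(f)=\max f-\min f$ and $\Psi=\Span(b^\star)$.

\begin{definition}[Local variance]
The local variance of the bias at $z$ is $\bV^\star_z=\Var_{p_z}(b^\star)$. We denote by $\bW_z$ the sum of $\bV^\star_z$ and the variance of $\nu_z$.
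\end{definition}

\begin{definition}[Regret and optimal constant]\label{def:K}
An algorithm $\mathbb A$, which may know the horizon $T$, starts from a fixed state $s_1$ and has regret $\Reg_{\mathbb A,T}=Tg^\star-\sum_{t\le T}r_t$. It is \emph{consistent} on a class $\cC$ of MDPs if its expected regret is $o(T^\alpha)$ for every $\alpha>0$ in every member of $\cC$. For $M\in\cC$, let
\[
K_\cC(M)=\inf_{\mathbb A\text{ consistent on }\cC}\ \liminf_{T\to\infty}\frac{\EE_M[\Reg_{\mathbb A,T}]}{\log T}.
\]
\end{definition}

Side information shrinks the class on which the learner has to be consistent. Let $k_z$ be the size of the support of $p_z$. We compare the following classes.
\begin{center}
\begin{tabular}{ll}
\hline
Class & Communicating MDPs $M'$ such that\\ \hline
$\cC_\sets$ & each $p'_z$ has the same support as $p_z$\\
$\cC_\sizes$ & each $p'_z$ has a support of size $k_z$\\
$\cC_\total$ & the support sizes of the $p'_z$ add up to $\sum_zk_z$\\
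$\cC_\bounds$ & each $p'_z$ has a support of size at most $k_z+1$\\
$\cC_\none$ & (no restriction)\\ \hline
\end{tabular}
\end{center}
The corresponding constants are written $K_\sets,\dots,K_\none$. All five classes contain the class $\cC_0$ of MDPs in which every $q'_z$ has the same support as $q_z$.

\citet{talebi} analyze the KL-UCRL algorithm of \citet{filippi} in ergodic MDPs and obtain a leading term $\widetilde{\mathcal O}\big(\sqrt{S\sum_z\bV^\star_zT}\big)$. In a remark after their main theorem, they observe that a learner who knows the sizes $k_z$ can replace the factor $S$ by $k_z$, and they contrast this with knowing the supports themselves. Later algorithms removed that factor from the leading term without knowing the sizes \citep{zhangji,boonezhang,zamir}.

The sizes have a second use, however. A learner who has seen $k_z$ successors of $z$ knows that there is no other. An uninformed learner must keep testing for a rare transition to a valuable state. It is not clear how much this testing costs. A hidden transition can be combined with small changes elsewhere in the MDP, and the pairs to be tested may be expensive to reach. We therefore ask: \emph{what are the support sizes worth, and does the local variance account for the regret that remains?}

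\paragraph{Main contributions.}
Let $n\le SA$ be the number of pairs that cannot be played indefinitely without regret, and let $H\in[1+\Psi,1+D]$ be the span parameter of Definition~\ref{def:potential}. In ergodic MDPs, $H=1+\Psi$. We prove the following for every communicating MDP.
\begin{enumerate}
\item The value of the supports is bounded by a quantity that involves neither gaps nor variances (Theorem~\ref{thm:worth}):
\[
K_\sets=K_\sizes=K_\total\ \le\ K_\bounds=K_\none\ \le\ K_\sets+32nH .
\]
The equalities are simple, and the work lies in the last inequality. It is tight up to the constant $32$ (Theorem~\ref{thm:lower}).
\item All these constants satisfy $|\sqrt K-\sqrt{G(\bW)}|\le\sqrt{10nH}$, where $G(\bW)$ is the value of a convex program built from the local variances (Theorem~\ref{thm:variance}). Thus the local variance gives $K$ with the exact leading constant whenever $K\gg nH$.
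\item Let $\Sigma=\sum_z2\bW_z/\Delta_z$, where the sum runs over the $n$ pairs above and each gap $\Delta_z$ is the value of a linear program. Then (Corollary~\ref{cor:closed})
\[
\frac{\Sigma-10nH}{\sqrt S}\ \le\ K\ \le\ \Sigma+10nH .
\]
\end{enumerate}
The main new tool shows that all solutions of the Bellman inequalities have nearly the same local variance, with an error proportional to $\Delta_z$ (Lemma~\ref{lem:rigid}). Our results concern the coefficient of $\log T$. We do not bound the lower-order terms.

\paragraph{Related work.}
\citet{burnetas} find the optimal constant for ergodic MDPs with known supports. \citet{tewari} drop that knowledge at the price of a larger constant, and \citet{ok} treat ergodic MDPs with general structure. Following \citet{graves}, \citet{boonemaillard} express the lower bound for communicating MDPs as an optimization problem and show that it is $\Sigma_2^{\mathrm P}$-hard in general. \citet{boone} attains it with one algorithm that does not depend on $M$, for the model classes considered there. The standard explicit upper bound is of order $D^2S^2A/\gamma$, where $\gamma$ is a gap in gain between policies \citep{jaksch,filippi}. Corollary~\ref{cor:closed} bounds the optimal constant by $\mathcal O\big(SA((\Psi+1)/\gamma+D)\big)$. We know of no earlier two-sided estimate of this constant by variances in communicating MDPs, and of no bound on the value of the supports.

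The local variance was proposed as a measure of hardness by \citet{maillard}. It enters the $\sqrt T$ bounds of \citet{talebi} and \citet{zamir}, which are compared there with lower bounds on particular hard instances. \citet{almarjani} use variances to bound from above the allocation program for best-policy identification. Supports are estimated by \citet{bourel} and used as prior information by \citet{boonegaujal}. Known support sizes form the ``grey box'' model of statistical model checking \citep{ashok}.

Our program $G$ has the form of the allocation problem for Gaussian linear bandits and semi-bandits \citep{lattimore,cuvelier}. Sums like $\Sigma$ appear, with extra logarithmic factors, in the semi-bandit bounds of \citet{degenne}. Gaps that include the cost of reaching a pair were used in episodic MDPs by \citet{dann}.

\section{Background Material and the Allocation Program}

This section introduces flows and potentials, and recalls the optimization problem that gives $K_\cC$. Proofs are in Appendix~\ref{app:background}.

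\begin{definition}[Flows and cycle gaps]
A \emph{flow} is a vector $\xi\in\RR_+^\cZ$ such that $\sum_a\xi_{y,a}=\sum_z\xi_zp_z(y)$ for every state $y$. Its \emph{cost} is $\ell(\xi)=\sum_z\xi_z(g^\star-\mu_z)$. The \emph{cycle gap} of $z$ is
\[
\Delta_z=\min\{\ell(\xi):\ \xi\text{ a flow with }\xi_z=1\}.
\]
We set $\cZ^\star=\{z:\Delta_z=0\}$, $\cZ^-=\cZ\setminus\cZ^\star$ and $n=|\cZ^-|$.
\end{definition}

So $\Delta_z$ is the least long-run regret per sample of $z$, travel included. By homogeneity,
\begin{equation}\label{eq:homog}
\xi_z\Delta_z\le\ell(\xi)\qquad\text{for every flow $\xi$ and every $z$.}
\end{equation}
A flow is \emph{positive} if all its coordinates are positive. The stationary law of the uniform policy is an example. A flow is \emph{elementary} if it is the stationary law of a deterministic policy on one of its recurrent classes. An elementary flow charges at most $S$ pairs. All our statements are trivial when $n=0$, so we assume $n\ge1$.

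\begin{definition}[Potentials]\label{def:potential}
For $h:\cS\to\RR$ and $z=(s,a)$, let $\phi_h(z)=g^\star+h(s)-\mu_z-p_zh$. We call $h$ a \emph{potential} if $\phi_h\ge0$. The convex set of potentials is denoted by $\cH$, and $H=1+\max_{h\in\cH}\Span(h)$.
\end{definition}

The bias is a potential, and $\phi:=\phi_{b^\star}$ is the usual sub-optimality gap. We call $M$ \emph{recurrent} if some optimal deterministic policy induces an irreducible chain. Ergodic MDPs are recurrent.

\begin{lemma}[Flows and potentials]\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(i)] $\ell(\xi)=\sum_z\xi_z\phi_h(z)$ for every flow $\xi$ and every function $h$.
\item[(ii)] If $x\in\RR_+^{\cZ^-}$ satisfies $\sum_{z\in\cZ^-}\xi_zx_z\le\ell(\xi)$ for all flows $\xi$, then some $h\in\cH$ has $\phi_h\ge x$ on $\cZ^-$.
\item[(iii)] $\Delta_z=\max_{h\in\cH}\phi_h(z)$, and $1+\Psi\le H\le1+D$.
\item[(iv)] Every flow is a nonnegative combination of elementary flows.
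\item[(v)] If $M$ is recurrent, then $\Delta_z=\phi(z)$ for all $z$, and $H=1+\Psi$.
\end{enumerate}
\end{lemma}

In particular $\phi$ vanishes on $\cZ^\star$, so the cost of a flow depends only on its coordinates in $\cZ^-$. We fix a flow $\zeta$ with cost zero and support $\cZ^\star$, obtained by adding up zero-cost flows.

\paragraph{The allocation program.}
An \emph{alternative} is an MDP $M'$ such that $q'_z=q_z$ on $\cZ^\star$, $\KL(q_z,q'_z)<\infty$ for all $z$, and $g^\star(M')>g^\star$. A positive flow $\eta$ is \emph{$\cC$-feasible} if
\[
\sum_{z\in\cZ^-}\eta_z\,\KL(q_z,q'_z)\ge1\qquad\text{for every alternative }M'\in\cC .
\]

\begin{proposition}\label{prop:program}
For every class $\cC\ni M$, we have $K_\cC(M)=\inf\{\ell(\eta):\eta\text{ is $\cC$-feasible}\}$. The same holds with $\limsup$ in Definition~\ref{def:K}.
\end{proposition}

This is a version of the results of \citet{graves}, \citet{boonemaillard} and \citet{boone}. We include a proof because our classes need not be convex or of product form. It is short since the infimum in Definition~\ref{def:K} allows algorithms tuned to $M$.

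\section{Regret Lower Bound Without Side Information}

We first show that an uninformed learner pays for the span of the bias even when the local variances vanish. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Every recurrent MDP satisfies
\[
K_\none\ \ge\sum_{(s,a)\in\cZ^-}\big(\max b^\star-b^\star(s)-1\big)_+ .
\]
Moreover, for all $S,A\ge2$ and $d\ge S$, there is an MDP with Bernoulli rewards, $d\le D\le3d$, $H=1+d/2$, $n=(S-1)(A-1)$ and $\bW_z=0$ on $\cZ^-$, for which
\[
K_\sizes\le n\qquad\text{and}\qquad K_\none\ge n(H-2).
\]
\end{theorem}

The sizes can therefore save an amount of order $SAD$, and can divide the optimal constant by a factor of order $D$. The first bound also bears on the RiverSwim family, for which \citet{talebi} report bounded local variances and a span that grows linearly in $S$. Without side information, each suboptimal action at a state of low bias contributes a term of the order of that span.

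\section{Transportation Inequalities and the Variance of Potentials}

We now present three tools, proved in Appendix~\ref{app:transport}. The first bounds $\EE_Q[f]-\EE_P[f]$ in terms of $\KL(P,Q)$ and the variance under $P$. The corresponding bound of \citet{talebi} loses a constant in its leading term and a factor $\sqrt S$ in its second term. We need the exact leading constant, and also a converse. Part (i) below is a Bernstein-type relaxation of the dual bound of \citet{honda}.

\begin{lemma}[Two-sided transportation]\label{lem:transport}
Let $P$ be a law on a finite set, let $\Span(f)\le R$ and $V=\Var_P(f)$, and let $\kappa\ge0$.
\begin{enumerate}
\item[(i)] Every $Q$ with $\KL(P,Q)\le\kappa$ satisfies $\EE_Q[f]-\EE_P[f]\le\sqrt{2V\kappa+R^2\kappa^2}+R\kappa$.
\item[(ii)] Some $Q\propto e^{tf}P$ with $\KL(P,Q)\le\kappa$ satisfies $\EE_Q[f]-\EE_P[f]=\sqrt{2V\kappa+R^2\kappa^2}-R\kappa$.
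\end{enumerate}
\end{lemma}

Part (i) allows $Q$ to leave the support of $P$, while part (ii) preserves the support. We apply the lemma to $P=q_z$ and $f_h(r,s')=r+h(s')$ with $h\in\cH$, so that $R=H$ is admissible. We write
\[
\bW_z(h)=\Var_{q_z}(f_h),\qquad \tau_\pm(V,\kappa)=\sqrt{2V\kappa+H^2\kappa^2}\pm H\kappa .
\]
Then $\bW_z(b^\star)=\bW_z$, and
\begin{equation}\label{eq:tau}
\sqrt{2V\kappa}-H\kappa\le\tau_-(V,\kappa)\le\sqrt{2V\kappa}\le\tau_+(V,\kappa)\le\sqrt{2V\kappa}+2H\kappa .
\end{equation}

In a recurrent MDP, the bias is the only potential up to constants. In general two potentials can differ by as much as $H$ in order of magnitude, so their variances might be expected to differ by $H^2$. The next lemma gives a much smaller bound at the pairs with a small gap, which are the ones that need many samples.

\begin{lemma}[Potentials have nearly the same local variance]\label{lem:rigid}
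Let $h,h'\in\cH$, $u=h-h'$ and $z=(s,a)$. Then
\[
\sum_yp_z(y)\,|u(y)-u(s)|\le2\Delta_z .
\]
Consequently $\Var_{p_z}(u)\le4H\Delta_z$ and $|\bW_z(h)-\bW_z(h')|\le4H\Delta_z$.
\end{lemma}

The third tool replaces alternatives by potentials. A \emph{budget} for a positive flow $\eta$ is a vector $\kappa\in\RR_+^{\cZ^-}$ with $\sum_z\eta_z\kappa_z<1$. For either sign, we say that $\eta$ has property $(\pm)$ if, for every budget $\kappa$, there is $h\in\cH$ such that
\[
\phi_h(z)\ge\tau_\pm\big(\bW_z(h),\kappa_z\big)\qquad\text{for all }z\in\cZ^- .
\]

\begin{lemma}[Certificates]\label{lem:cert}
A positive flow with property $(+)$ is $\cC_\none$-feasible. A $\cC_0$-feasible flow has property $(-)$.
\end{lemma}

\section{Variance-Aware Bounds on the Optimal Constant}

Our first theorem gives the value of each kind of side information.

\begin{theorem}[Value of the supports]\label{thm:worth}
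For every communicating MDP,
\[
K_{\cC_0}\le K_\sets=K_\sizes=K_\total\le K_\bounds=K_\none\le K_{\cC_0}+32nH .
\]
\end{theorem}

The second identifies the part of the regret that this side information does not remove. For $w\in\RR_+^{\cZ^-}$, let $G(w)$ be the infimum of $\ell(\eta)$ over the positive flows $\eta$ such that
\begin{equation}\label{eq:G}
\sum_{z\in\cZ^-}\frac{2w_z\xi_z^2}{\eta_z}\le\ell(\xi)^2\qquad\text{for every flow }\xi .
\end{equation}
This program is convex in $\eta$ and involves no MDP other than $M$.

\begin{theorem}[Variance formula]\label{thm:variance}
For every communicating MDP and every class $\cC$ with $\cC_0\subseteq\cC\subseteq\cC_\none$,
\[
G\big((\bW-5H\Delta)_+\big)\le K_\cC\le G\big(\bW+5H\Delta\big).
\]
Hence $\big|\sqrt{K_\cC}-\sqrt{G(\bW)}\big|\le\sqrt{10nH}$.
\end{theorem}

\begin{corollary}[Closed form]\label{cor:closed}
Let $\Sigma=\sum_{z\in\cZ^-}2\bW_z/\Delta_z$. Under the assumptions of Theorem~\ref{thm:variance},
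\[
\frac{\Sigma-10nH}{\sqrt S}\le K_\cC\le\Sigma+10nH .
\]
If $M$ is recurrent, then $|K_\cC-\Sigma|\le10nH$. In all cases $\Sigma\le n(4\Psi+1)/\gamma$, where $\gamma$ is the smallest positive cost of an elementary flow.
\end{corollary}

The cost of an elementary flow is the loss in gain of a deterministic policy on a recurrent class, so $\gamma$ is at least the gap used by \citet{jaksch}. The quantity $\Sigma$ is the optimal constant of a Gaussian bandit with gaps $\Delta_z$ and variances $\bW_z$. Up to $10nH$, a communicating MDP is therefore never harder than this bandit, although an alternative may alter many pairs at once.

\begin{remark}
Theorem~\ref{thm:worth} does not follow from the last inequality of Theorem~\ref{thm:variance}, which leaves a cross term of order $\sqrt{nH\,G(\bW)}$. Its proof shows that property $(-)$ can be upgraded to property $(+)$ at cost $32nH$. By \eqref{eq:tau}, every $K_\cC$ above is thus within $32nH$ of the infimal cost of flows with the intermediate property, in which $\tau_\pm$ is replaced by $\sqrt{2\bW_z(h)\kappa_z}$.
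\end{remark}

\paragraph{Sketch of proof.}
The full proofs are in Appendix~\ref{app:main}. By Lemma~\ref{lem:cert}, feasibility asks that every budget admit a potential with $\phi_h(z)^2\ge2\kappa_z\big(\bW_z(h)\pm H\phi_h(z)\big)$. Lemma~\ref{lem:rigid} and the bound $\phi_h\le\Delta$ place the bracket within $5H\Delta_z$ of $\bW_z$. The condition then becomes linear in $h$, and linear programming duality turns it into \eqref{eq:G}. This gives Theorem~\ref{thm:variance}.

For Theorem~\ref{thm:worth}, we add to a $\cC_0$-feasible flow $\eta$ a balanced flow $\eta^0$ of cost $32nH$. If $\eta^0$ uses a fraction $\eps$ of a budget, then $\eta$ certifies a budget larger by a factor $1+\eps$. This slack lets us move its certificate a fraction of order $\eps$ of the way towards a second potential, whose gaps pay for the hidden transitions. Lemma~\ref{lem:rigid} shows that these gaps also pay for the change of variance caused by the move.

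\paragraph{Illustrative example.}
Theorem~\ref{thm:lower} shows that the additive terms above have the right order. The following ring shows that the factor $\sqrt S$ is needed too.

Take $m\ge2$, $\eps\in(0,\frac12)$, and states $u_i,v_i$ indexed modulo $m$. All transitions are deterministic. At $u_i$, one action stays, with known reward $\frac12$, and the other, denoted $z_i$, moves to $v_i$ with a Bernoulli reward of mean $\frac12$. At $v_i$, one action returns to $u_i$ with known reward $\frac12-\eps$, and the other moves to $u_{i+1}$ with known reward $\frac12-\eps/\sqrt m$.

Up to the free self-loops, a flow $\xi$ gives weights $x_i$ to the short cycles and a weight $y$ to the whole ring. Then $\xi_{z_i}=x_i+y$ and $\ell(\xi)=\eps(\sum_ix_i+\sqrt m\,y)$. Thus $\Delta_{z_i}=\eps$ and $\bW_{z_i}=\frac14$, all other variances vanish, and $\Sigma=m/(2\eps)$. Any positive flow with weight $1/(2\eps^2)$ on the ring satisfies \eqref{eq:G} with $w=\bW$, since $\sum_i(x_i+y)^2\le(\sum_ix_i+\sqrt m\,y)^2$. Hence $G(\bW)\le\sqrt m/(2\eps)$. As $H\le S=2m$, Theorem~\ref{thm:variance} gives
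\[
\limsup_{\eps\to0}\ K_\none/\Sigma\le\sqrt{2/S}.
\]

\section{Conclusion}

We determined what support sizes are worth for the optimal logarithmic regret in communicating MDPs. Their total is as informative as the whole transition graph, and the largest possible saving is of order $SAD$. Up to terms of that order under the square root, the optimal constant is given by the local variances, with or without side information.

Two questions remain. The equality $K_\sizes=K_\sets$ is asymptotic, since a successor of very small probability takes long to appear, and we do not know the exact value of the sizes at a finite horizon. We also do not know whether $|K_\cC-G(\bW)|=\mathcal O(nH)$ holds beyond recurrent MDPs.

\appendix

\section{Regret Lower Bound}\label{app:lower}

Throughout the appendices we use the following fact, obtained by summing along a trajectory:
\begin{equation}\label{eq:weak}
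\text{if }\ \mu'_{s,a}+p'_{s,a}h\le g^\star+h(s)\ \text{ for all }(s,a),\ \text{ then }\ g^\star(M')\le g^\star .
\end{equation}
Its hypothesis can be written $\EE_{q'_z}[f_h]-\EE_{q_z}[f_h]\le\phi_h(z)$ for all $z$.

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The general bound.}
Let $\pi$ be an optimal policy with an irreducible chain. Its stationary law is a zero-cost flow, so all its pairs have $\phi=0$. Let $\eta$ be $\cC_\none$-feasible. Fix $z=(s,a)\in\cZ^-$ and put $u=\max b^\star-p_zb^\star$. We have $\phi(z)>0$ by Lemma~\ref{lem:basic}(v), and
\[
u-\phi(z)=\max b^\star-b^\star(s)-g^\star+\mu_z\ge\max b^\star-b^\star(s)-1 .
\]
Suppose that $u>\phi(z)$, and take $\theta\in(\phi(z)/u,1)$. Form $M'$ by replacing $p_z$ with $(1-\theta)p_z+\theta\delta_y$, where $y$ maximizes $b^\star$.

Consider the policy that plays $a$ at $s$ and follows $\pi$ elsewhere. In $M'$ it reaches $s$ from every state, so $s$ has stationary probability $\rho>0$. Its gain is $g^\star+\rho(\theta u-\phi(z))>g^\star$. Hence $M'$ is an alternative. Its divergence at $z$ is at most $-\log(1-\theta)\le\theta/(1-\theta)$, so $\eta_z\ge1/\theta-1$. Letting $\theta\downarrow\phi(z)/u$ gives $\eta_z\phi(z)\ge u-\phi(z)$. We conclude by summing over $z$, since $\ell(\eta)=\sum_z\eta_z\phi(z)$.

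\paragraph{The example.}
There is one top state, where all rewards have mean $1$, and there are $S-1$ bottom states, where all rewards have mean $0$. At the top, every action stays with probability $1-1/d$ and otherwise moves to a uniform bottom state. At a bottom state, the first action moves to the top with probability $1/d$ and otherwise to a uniform bottom state. The other $A-1$ actions are deterministic self-loops.

The Bellman equation holds with $g^\star=\frac12$ and with a bias that is higher by $d/2$ at the top than at the bottom. The MDP is recurrent, so $H=1+d/2$. The set $\cZ^-$ consists of the self-loops, each with gap $\frac12$ and variance $0$. Crossing between the two levels takes $d$ steps on average. Reaching a given bottom state from another takes at most $2(S-1)$ steps on average. Hence $d\le D\le3d$. The general bound gives $K_\none\ge n(d/2-1)=n(H-2)$.

In an alternative from $\cC_\sizes$, the self-loops are still self-loops. By \eqref{eq:weak} with $h=b^\star$, one of them has mean reward above $\frac12$, and so has divergence above $\log2$. The flow that adds weight $2$ on each of these loops to $\zeta$ is thus $\cC_\sizes$-feasible. Its cost is $n$. \qed

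\section{Transportation Inequalities}\label{app:transport}

\subsection{Proof of Lemma~\ref{lem:transport}}

(i) Let $\delta=\EE_Q[f]-\EE_P[f]$, which we may assume positive, and let $Y=\EE_Q[f]-f$. Then
\[
\EE_Q[Y]=0,\qquad\EE_P[Y]=\delta,\qquad\EE_P[Y^2]=V+\delta^2,\qquad Y\ge-(R-\delta).
\]
Put $\lambda=\delta/(V+R\delta)$ and $c=\lambda(R-\delta)\ge0$. Then $1-c=(V+\delta^2)/(V+R\delta)>0$ and $\lambda Y\ge-c$. By Jensen's inequality,
\[
\EE_P[\log(1+\lambda Y)]-\KL(P,Q)\le\log\EE_Q[1+\lambda Y]=0 .
\]
Since $\log(1+y)\ge y-\frac{y^2}{2(1-c)}$ for $y\ge-c$, we obtain
\[
\kappa\ge\lambda\delta-\frac{\lambda^2(V+\delta^2)}{2(1-c)}=\frac{\delta^2}{2(V+R\delta)} .
\]
Solving this inequality for $\delta$ proves the claim.

(ii) If $V\kappa=0$, take $t=0$. Otherwise $\delta:=\sqrt{2V\kappa+R^2\kappa^2}-R\kappa$ is positive and satisfies $\delta^2=2\kappa(V-R\delta)$. In particular $V>R\delta$.

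Let $\Lambda(t)=\log\EE_P[e^{t(f-\EE_P[f])}]$ and $Q_t\propto e^{tf}P$. Then $\KL(P,Q_t)=\Lambda(t)$ and $\EE_{Q_t}[f]-\EE_P[f]=\Lambda'(t)$. The derivatives $\Lambda''$ and $\Lambda'''$ are the second and third central moments of $f$ under $Q_t$, so $\Lambda'''\ge-R\Lambda''$. Integrating gives $\Lambda''(t)\ge V-R\Lambda'(t)$ for $t\ge0$.

Thus $\Lambda''\ge V-R\delta>0$ as long as $\Lambda'\le\delta$, and $\Lambda'$ reaches $\delta$ at some finite $t$. At that point,
\[
\Lambda(t)=\int_0^t\Lambda'\le\int_0^t\frac{\Lambda'\Lambda''}{V-R\delta}=\frac{\delta^2}{2(V-R\delta)}=\kappa .
\]
This proves the claim. \qed

\subsection{Proof of Lemma~\ref{lem:rigid}}

The argument is a discrete analogue of Tanaka's formula. Let $\xi$ be a flow with $\xi_z=1$ and $\ell(\xi)=\Delta_z$, and let $v(y)=|u(y)-u(s)|$. Write $s_w$ for the state of a pair $w$. The balance equations give
\begin{equation}\label{eq:tanaka}
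\sum_w\xi_w\big(p_wv-v(s_w)\big)=0 .
\end{equation}
Since $v(s)=0$, the term $w=z$ equals $p_zv$. For any other $w$, Jensen's inequality and the triangle inequality give
\[
p_wv-v(s_w)\ge-|p_wu-u(s_w)|=-|\phi_h(w)-\phi_{h'}(w)|\ge-\phi_h(w)-\phi_{h'}(w).
\]
Inserting this in \eqref{eq:tanaka} and using Lemma~\ref{lem:basic}(i) yields $p_zv\le2\ell(\xi)=2\Delta_z$.

Both $u$ and $h+h'$ have span at most $2H$. Hence $\Var_{p_z}(u)\le p_z(v^2)\le2H\,p_zv\le4H\Delta_z$. Finally,
\[
\bW_z(h)-\bW_z(h')=\mathrm{Cov}_{p_z}(u,h+h')=\EE_{p_z}\big[(u-u(s))\big(h+h'-p_z(h+h')\big)\big],
\]
whose absolute value is at most $2H\,p_zv\le4H\Delta_z$. \qed

\subsection{Proof of Lemma~\ref{lem:cert}}

Suppose that $\eta$ has property $(+)$ and that some alternative $M'$ violates the feasibility constraint. Then $\kappa_z=\KL(q_z,q'_z)$ is a budget. Let $h$ be the corresponding potential. By Lemma~\ref{lem:transport}(i), $\EE_{q'_z}[f_h]-\EE_{q_z}[f_h]\le\phi_h(z)$ on $\cZ^-$. The same holds on $\cZ^\star$, where $q'_z=q_z$. By \eqref{eq:weak} we get $g^\star(M')\le g^\star$, a contradiction.

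Now let $\eta$ be $\cC_0$-feasible, and let $\kappa$ be a budget, extended by zero on $\cZ^\star$. Let $B_z$ be the set of product laws $q'$ with the same support as $q_z$ and with $\KL(q_z,q')\le\kappa_z$. We claim that some $h\in\cH$ satisfies
\begin{equation}\label{eq:robust}
\EE_{q'}[f_h]-\EE_{q_z}[f_h]\le\phi_h(z)\qquad\text{for all $z$ and all $q'\in B_z$.}
\end{equation}
Each of these constraints is closed, and $\{h\in\cH:\min h=0\}$ is compact. It therefore suffices to satisfy them for finite subsets $B'_z\subseteq B_z$ that contain $q_z$.

Consider the finite communicating MDP whose actions at $s$ are the couples $(a,q')$ with $q'\in B'_{s,a}$. Let $\tilde g$ be its optimal gain and $h$ its bias, normalized by $\min h=0$. An optimal deterministic policy selects one couple at each state. Substituting the selected laws into $M$ gives an MDP $M'\in\cC_0$ with $g^\star(M')\ge\tilde g$. This MDP agrees with $M$ on $\cZ^\star$, and $\sum_z\eta_z\KL(q_z,q'_z)<1$. By feasibility it is not an alternative, so $\tilde g\le g^\star$. The Bellman equation for $h$ now gives the required inequalities. Those with $q'=q_z$ show that $h\in\cH$. This proves \eqref{eq:robust}.

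Tilting $q_z$ by $e^{tf_h}$ preserves both its support and its product form. Lemma~\ref{lem:transport}(ii) and \eqref{eq:robust} thus give $\phi_h(z)\ge\tau_-(\bW_z(h),\kappa_z)$. \qed

\section{Bounds on the Optimal Constant}\label{app:main}

In this appendix and the next, sums over $z$ range over $\cZ^-$. We use Proposition~\ref{prop:program} throughout, together with Lemmas~\ref{lem:design} and~\ref{lem:G} from Appendix~\ref{app:technical}. Note that $K_\cC$ is nondecreasing in $\cC$.

\subsection{Proof of Theorem~\ref{thm:worth}}

\paragraph{The equalities.}
In an alternative, finite divergence forces the support of $p'_z$ to contain that of $p_z$. If the total sizes agree, then all the supports agree. So $\cC_\sets$, $\cC_\sizes$ and $\cC_\total$ contain the same alternatives and have the same constant.

Next let $M'$ be any alternative, with bias $b'$. For each $z$, move all the mass that $p'_z$ puts outside the support of $p_z$ to one state that maximizes $b'$ outside that support. This changes no divergence and decreases no $p'_zb'$. A policy that was greedy for $b'$ therefore still has gain at least $g^\star(M')$. We obtain an alternative in $\cC_\bounds$ that imposes the same constraint as $M'$. Hence $K_\bounds=K_\none$.

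\paragraph{The last inequality.}
Let $\eta$ be $\cC_0$-feasible, so that it has property $(-)$. Lemma~\ref{lem:design} with $\alpha_z=32H$ gives a positive flow $\eta^0$ such that
\begin{equation}\label{eq:eta0}
\ell(\eta^0)=32nH\qquad\text{and}\qquad\sum_z\frac{\xi_z}{\eta^0_z}\le\frac{\ell(\xi)}{32H}\quad\text{for all flows }\xi .
\end{equation}
By Lemma~\ref{lem:cert}, it suffices to show that $\eta+\eta^0$ has property $(+)$. Let $\kappa$ be a budget for $\eta+\eta^0$, and put $\eps=\sum_z\eta^0_z\kappa_z<1$. If $\eps=0$, then $\kappa=0$ and any potential will do. Assume $\eps>0$.

\paragraph{Step 1: a certificate with slack.}
Since $\sum_z\eta_z\kappa_z<1-\eps$, the vector $(1+\eps)\kappa$ is a budget for $\eta$. Let $h_1$ be the potential given by property $(-)$. Put $t=1-(1+\eps)^{-1/2}$. By concavity in $\eps$, we have $t\ge(1-2^{-1/2})\eps\ge\eps/4$. By \eqref{eq:tau},
\begin{equation}\label{eq:step1}
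(1-t)\,\phi_{h_1}(z)\ge\sqrt{2\bW_z(h_1)\kappa_z}-\sqrt{1+\eps}\,H\kappa_z\ge\sqrt{2\bW_z(h_1)\kappa_z}-2H\kappa_z .
\end{equation}

\paragraph{Step 2: a second potential.}
Let $x_z=\sqrt{8H\Delta_z\kappa_z}+16H\kappa_z/\eps$. For any flow $\xi$, the Cauchy--Schwarz inequality, \eqref{eq:homog} and \eqref{eq:eta0} give
\[
\sum_z\xi_z\sqrt{8H\Delta_z\kappa_z}\le\sqrt\eps\,\Big(8H\sum_z\frac{\xi_z^2\Delta_z}{\eta^0_z}\Big)^{1/2}\le\Big(8H\,\ell(\xi)\sum_z\frac{\xi_z}{\eta^0_z}\Big)^{1/2}\le\frac{\ell(\xi)}2 .
\]
Since $\kappa_z/\eps\le1/\eta^0_z$, \eqref{eq:eta0} also gives $\sum_z16H\xi_z\kappa_z/\eps\le\ell(\xi)/2$. By Lemma~\ref{lem:basic}(ii), there is $h_2\in\cH$ with $\phi_{h_2}\ge x$ on $\cZ^-$. As $t\ge\eps/4$,
\begin{equation}\label{eq:step2}
t\,\phi_{h_2}(z)\ge t\sqrt{8H\Delta_z\kappa_z}+4H\kappa_z .
\end{equation}

\paragraph{Step 3: mixing.}
Let $h=(1-t)h_1+th_2\in\cH$. The triangle inequality for standard deviations and Lemma~\ref{lem:rigid} give
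\[
\sqrt{\bW_z(h)}\le\sqrt{\bW_z(h_1)}+t\sqrt{\Var_{p_z}(h_2-h_1)}\le\sqrt{\bW_z(h_1)}+t\sqrt{4H\Delta_z}.
\]
Adding \eqref{eq:step1} and \eqref{eq:step2}, we conclude that for all $z\in\cZ^-$,
\[
\phi_h(z)\ge\sqrt{2\bW_z(h)\kappa_z}+2H\kappa_z\ge\tau_+\big(\bW_z(h),\kappa_z\big).
\]
This is property $(+)$. \qed

\subsection{Proof of Theorem~\ref{thm:variance}}

By Lemmas~\ref{lem:basic}(iii) and~\ref{lem:rigid}, every $h\in\cH$ satisfies
\begin{equation}\label{eq:five}
\bW_z-5H\Delta_z\le\bW_z(h)-H\phi_h(z)\le\bW_z(h)+H\phi_h(z)\le\bW_z+5H\Delta_z .
\end{equation}
By the Cauchy--Schwarz inequality and its equality case, \eqref{eq:G} is equivalent to
\begin{equation}\label{eq:Gdual}
\sum_z\xi_z\sqrt{2w_z\kappa_z}\le\ell(\xi)\qquad\text{for all flows $\xi$ and all budgets $\kappa$ for $\eta$.}
\end{equation}

\paragraph{Upper bound.}
Let $\eta$ satisfy \eqref{eq:G} with $w=\bW+5H\Delta$, and let $\kappa$ be a budget. By \eqref{eq:Gdual} and Lemma~\ref{lem:basic}(ii), some $h\in\cH$ has $\phi_h(z)\ge\sqrt{2w_z\kappa_z}$ on $\cZ^-$. If $\kappa_z>0$, then $\phi_h(z)>0$, and \eqref{eq:five} gives
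\[
\phi_h(z)^2\ge2\kappa_z\big(\bW_z(h)+H\phi_h(z)\big).
\]
Hence $\phi_h(z)$ is at least the positive root of this quadratic, which is $\tau_+(\bW_z(h),\kappa_z)$. If $\kappa_z=0$, this bound is trivial. So $\eta$ has property $(+)$, and $K_\none\le\ell(\eta)$ by Lemma~\ref{lem:cert}.

\paragraph{Lower bound.}
Let $\eta$ be $\cC_0$-feasible, let $\kappa$ be a budget, and put $w=(\bW-5H\Delta)_+$. Property $(-)$ gives $h\in\cH$ with
\[
\phi_h(z)^2\ge2\kappa_z\big(\bW_z(h)-H\phi_h(z)\big).
\]
By \eqref{eq:five}, $\phi_h(z)\ge\sqrt{2w_z\kappa_z}$. Summing against a flow and using Lemma~\ref{lem:basic}(i) gives \eqref{eq:Gdual}. Hence $\ell(\eta)\ge G(w)$.

\paragraph{The square-root form.}
Lemma~\ref{lem:G}(ii) gives $G(5H\Delta)\le10nH$. Now apply Lemma~\ref{lem:G}(i), first to $\bW+5H\Delta$ and then to the inequality $\bW\le(\bW-5H\Delta)_++5H\Delta$. \qed

\subsection{Proof of Corollary~\ref{cor:closed}}

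The first two claims follow from Theorem~\ref{thm:variance} and Lemma~\ref{lem:G}(ii)--(iii).

For the last claim, fix $z\in\cZ^-$. By Lemma~\ref{lem:basic}(iv), $\Delta_z=\ell(\xi)/\xi_z$ for some elementary flow $\xi$. This flow is a probability vector with $\ell(\xi)\ge\gamma$, so $\bW_z/\Delta_z\le\xi_z\bW_z/\gamma$. Shift $b^\star$ so that $|b^\star|\le\Psi/2$. The balance equations give
\[
\sum_{w\in\cZ}\xi_w\bV^\star_w=\sum_{w\in\cZ}\xi_w\big(b^\star(s_w)^2-(p_wb^\star)^2\big)\le\Psi\sum_{w\in\cZ}\xi_w\,|b^\star(s_w)-p_wb^\star|\le2\Psi .
\]
The last step holds because the numbers $b^\star(s_w)-p_wb^\star$ are at least $-1$ and have mean zero under $\xi$. Reward variances are at most $\frac14$, so $2\bW_z/\Delta_z\le(4\Psi+\frac12)/\gamma$. \qed

\section{Technical Lemmas}\label{app:technical}

The first lemma adapts the optimal-design argument of \citet{kiefer} to flows.

\begin{lemma}\label{lem:design}
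For any positive numbers $(\alpha_z)_{z\in\cZ^-}$, there is a positive flow $\eta$ such that $\ell(\eta)=\sum_z\alpha_z$ and $\sum_z\alpha_z\xi_z/\eta_z\le\ell(\xi)$ for all flows $\xi$.
\end{lemma}

\begin{proof}
The function $\Phi(\eta)=\sum_z\alpha_z\log\eta_z-\ell(\eta)$ depends only on the coordinates of the flow $\eta$ in $\cZ^-$. The projection of the set of flows on these coordinates is a polyhedral cone, hence closed. On this cone $\Phi$ is upper semicontinuous and somewhere finite, and it tends to $-\infty$ at infinity by \eqref{eq:homog}. So $\Phi$ has a maximizer $\eta$, which is a positive flow once we add $\zeta$ to it.

The right derivative of $t\mapsto\Phi(\eta+t\xi)$ at $0$ is nonpositive, which is the stated inequality. The derivative of $t\mapsto\Phi(t\eta)$ vanishes at $1$, which is the stated equality.
\end{proof}

\begin{lemma}\label{lem:G}
For $w\in\RR_+^{\cZ^-}$, write $\Sigma(w)=\sum_z2w_z/\Delta_z$.
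\begin{enumerate}
\item[(i)] $G$ is nondecreasing, and $\sqrt{G(w+w')}\le\sqrt{G(w)}+\sqrt{G(w')}$.
\item[(ii)] $\Sigma(w)/\sqrt S\le G(w)\le\Sigma(w)$.
\item[(iii)] If $M$ is recurrent, then $G(w)=\Sigma(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Monotonicity is clear. If $\eta$ and $\eta'$ satisfy \eqref{eq:G} for $w$ and $w'$, then $\eta/t+\eta'/(1-t)$ satisfies it for $w+w'$, for any $t\in(0,1)$. The infimum of its cost over $t$ is $\big(\sqrt{\ell(\eta)}+\sqrt{\ell(\eta')}\big)^2$.

(ii) Apply Lemma~\ref{lem:design} with any $\alpha_z>2w_z/\Delta_z$. By \eqref{eq:homog},
\[
\sum_z\frac{2w_z\xi_z^2}{\eta_z}\le\sum_z\frac{\alpha_z\xi_z}{\eta_z}\,\xi_z\Delta_z\le\ell(\xi)^2 .
\]
So $G(w)\le\sum_z\alpha_z$, and the upper bound follows.

For the lower bound, let $\eta$ satisfy \eqref{eq:G}, and put $c_z=2w_z/(\eta_z\Delta_z^2)$. Testing \eqref{eq:G} on the flow that defines $\Delta_z$ shows that $c_z\le1$. An elementary flow $\xi$ charges at most $S$ pairs, so
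\[
\sum_z\xi_zc_z\Delta_z\le\sqrt S\,\Big(\sum_z\xi_z^2c_z\Delta_z^2\Big)^{1/2}=\sqrt S\,\Big(\sum_z\frac{2w_z\xi_z^2}{\eta_z}\Big)^{1/2}\le\sqrt S\,\ell(\xi).
\]
Both ends are linear in $\xi$, so the inequality between them holds for all flows by Lemma~\ref{lem:basic}(iv). Taking $\xi=\eta$ gives $\Sigma(w)\le\sqrt S\,\ell(\eta)$.

(iii) Here $\ell(\eta)=\sum_z\eta_z\Delta_z$ by Lemma~\ref{lem:basic}(v). This is at least $\Sigma(w)$, because $c_z\le1$.
\end{proof}

\section{Background Material}\label{app:background}

\subsection{Proof of Lemma~\ref{lem:basic}}

(i) The balance equations say that $\sum_z\xi_z(h(s_z)-p_zh)=0$ for every $h$. Taking $h=b^\star$ also shows that $\ell\ge0$ on flows, so the linear program defining $\Delta_z$ attains its minimum.

(ii) Extend $x$ by zero on $\cZ^\star$. By Farkas' lemma, the system $h(s_z)-p_zh\ge x_z-g^\star+\mu_z$, $z\in\cZ$, is solvable if and only if $\sum_z\xi_z(x_z-g^\star+\mu_z)\le0$ for every flow $\xi$.

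(iii) Part (i) gives $\phi_h(z)\le\Delta_z$ for all $h\in\cH$. For $z\in\cZ^-$, equality is attained by \eqref{eq:homog} and (ii), applied to the vector $x$ that equals $\Delta_z$ at $z$ and zero elsewhere. Next, a potential satisfies $h(s)\ge p_{s,a}h-1$ for every action. Following a fastest policy from $s$ to $y$ and applying optional stopping gives $h(y)-h(s)\le D$. Finally $b^\star\in\cH$.

(iv) Given a nonzero flow, pick a charged action at every charged state. By the balance equations, these actions lead only to charged states. Take a recurrent class of this policy, and subtract the largest multiple of its stationary law that keeps the flow nonnegative. The support shrinks, and we conclude by induction.

(v) The stationary law of an irreducible optimal policy is a zero-cost flow, so $\phi_h$ vanishes on its pairs for every $h\in\cH$. Thus $h-b^\star$ is harmonic for an irreducible chain, hence constant. The claim follows from (iii). \qed

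\subsection{Proof of Proposition~\ref{prop:program}}

\paragraph{Lower bound.}
Take an algorithm that is consistent on $\cC$, and a sequence of horizons along which $\EE_M[\Reg_{\mathbb A,T}]/\log T\to k<\infty$. Extend the trajectory after time $T$ by returning to $s_1$, in at most $D$ steps on average. The expected visit counts of this closed walk form a flow $\xi^T$ with $\ell(\xi^T)\le\EE_M[\Reg_{\mathbb A,T}]+D$.

By \eqref{eq:homog}, the coordinates of $\xi^T/\log T$ in $\cZ^-$ are bounded. The projected cone of flows is closed. Along a subsequence, these coordinates therefore converge to those of a flow $\eta$ with $\ell(\eta)\le k$. Let $N^-$ be the number of plays in $\cZ^-$ up to time $T$, and let $E=\{N^-\le\sqrt T\}$. Markov's inequality gives $\PP_M(E)\to1$.

Let $M'\in\cC$ be an alternative, with gain $g^\star+\rho$, bias $b'$ and sub-optimality gaps $\phi'\ge0$. Put $u=b'-b^\star$. For $z\in\cZ^\star$ we have $\phi(z)=0$ and $q'_z=q_z$, so $\phi'(z)=\rho+u(s_z)-p'_zu$. Hence, for a constant $C$ independent of $T$,
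\[
\sum_{t\le T}\phi'(z_t)\ge\rho T-C(N^-+1)+\sum_{t\le T}\big(u(s_{t+1})-p'_{z_t}u\big),
\]
where $z_t$ is the pair played at time $t$. Under $M'$, the last sum is at least $-\rho T/4$ except with exponentially small probability, by the Azuma--Hoeffding inequality. The left side is nonnegative, and its mean is at most $T^{o(1)}$ by consistency. Markov's inequality gives $\PP_{M'}(E)\le T^{-1+o(1)}$.

By the chain rule and data processing,
\[
\sum_{z\in\cZ^-}\xi^T_z\,\KL(q_z,q'_z)\ge\PP_M(E)\log\frac1{\PP_{M'}(E)}-\log2\ge(1-o(1))\log T .
\]
So $\eta$ satisfies every feasibility constraint. Adding an arbitrarily small positive flow makes it $\cC$-feasible.

\paragraph{Upper bound.}
We use one published result: UCRL2 with confidence parameter $1/(3T)$ has expected regret $\mathcal O(\log T)$ in every communicating MDP and from every initial state, with a constant that depends on the MDP \citep[Theorem~4]{jaksch}.

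Let $\eta$ be $\cC$-feasible and $L=\log T$. For $j\ge1$, put $\eta^j=\eta+j\zeta$, which has the same cost as $\eta$. Consider the following algorithm.
\begin{enumerate}
\item For $\lceil\|\eta^j\|_1L\rceil$ steps, draw the action at $s$ with probabilities proportional to $\eta^j_{s,\cdot}$. Let $N(z,o)$ count the plays of $z$ with outcome $o=(r,s')$.
\item Accept if no outcome with $q_z(o)=0$ occurred and $|N(z,o)-\eta^j_zq_z(o)L|\le L/j$ for all $(z,o)$. Otherwise reject, and run UCRL2 until time $T$.
\item After accepting, draw actions proportionally to $\zeta$ at the states charged by $\zeta$, and uniformly at the other states.
\end{enumerate}

In $M$, the policy of the first phase is irreducible, and its stationary law is proportional to $\eta^j$. For fixed $j$, the ergodic theorem shows that the algorithm accepts with probability tending to one, and that the first phase has expected regret $(\ell(\eta)+o(1))L$. Both facts remain true if $j=j(T)$ tends to infinity slowly enough. We fix such a sequence with $j(T)=\mathcal O(L)$.

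Consider any communicating MDP that agrees with $M$ on $\cZ^\star$. The policy of the third phase reaches the states charged by $\zeta$ in bounded expected time, and from then on plays only pairs of $\cZ^\star$. Its expected reward is thus $g^\star$ per step, up to a bounded total error. The expected regret of the algorithm in $M$ is therefore $(\ell(\eta)+o(1))L$.

It remains to check consistency in a fixed $M'\in\cC$. The first phase and UCRL2 contribute $\mathcal O(L^2)$ to the regret. If some $\KL(q_z,q'_z)$ is infinite, then for large $T$ acceptance requires an outcome that is impossible in $M'$. Otherwise, on every accepted path, the log-likelihood ratio of $M'$ to $M$ is $-L\sum_z\eta^j_z\KL(q_z,q'_z)+\mathcal O(L/j)$. Hence
\[
\PP_{M'}(\text{accept})\le T^{-\sum_z\eta^j_z\KL(q_z,q'_z)+o(1)} .
\]
If $M'$ differs from $M$ on $\cZ^\star$, the sum in the exponent tends to infinity. If $M'$ is an alternative, the sum is at least $1$. In both cases the third phase contributes at most $T^{o(1)}$. In the remaining case, $M'$ agrees with $M$ on $\cZ^\star$ and $g^\star(M')\le g^\star$, so the third phase contributes at most a constant. \qed

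\end{document}
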